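# Exact tuning rules for leader-follower synchronization and ISS of boundary-controlled wave PDEs over directed and switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical one-dimensional wave PDEs, damped at one end with coefficient $c_0>0$ and actuated at the other, must track an autonomous leader. They use the proportional-derivative boundary protocol of Aguilar, Orlov and Pisano, who gave sufficient gain conditions for fixed undirected graphs. We derive necessary and sufficient conditions for exponential synchronization. For each fixed weighted digraph rooted at the leader, the synchronizing nonnegative gains are found in closed form. For uniformly jointly connected time-varying networks with a prescribed in-degree bound, we determine the nonnegative gains that work for every number of agents and every switching pattern, in both the undirected and the directed case. In the directed case such gains exist if and only if $c_0<3$, and they can include derivative action if and only if $c_0\le1$. Small network-dependent gains work for every $c_0$. Exponential input-to-state stability (ISS) requires no further tuning.

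## I. Introduction

In leader-follower consensus, agents reproduce the motion of a distinguished agent while comparing their outputs only with those of their neighbours. For single integrators it suffices that the leader's information can reach every follower within time windows of fixed length, even if the links are directed and switching [6], [7]. Static coupling of higher-order agents may fail on such networks [8]. Much less is known for agents governed by PDEs.

In [1], Aguilar, Orlov and Pisano studied wave PDEs with boundary damping $c_0>0$, coupled through boundary positions and velocities with gains $k_1$ and $k_2$. For a fixed, connected, undirected graph, their main theorem gives exponential synchronization if
$$k_1>\frac{c_0}{2\lambda_m},\qquad k_2>0,$$
where $\lambda_m$ is the least eigenvalue of the pinned Laplacian. Their ISS theorem requires $k_1>(c_0+3)/(2\lambda_m)$ and $k_2>1/(2\lambda_m)$. Directed and switching topologies were left open. In [2] and [3], bipartite consensus of wave PDEs was treated under disturbances and over a fixed signed digraph, respectively. Perturbed leader-follower wave networks were considered in [4], and parabolic agents on a fixed directed cycle in [5]. We know of no exact tuning rule for the protocol of [1], and of no analysis of it under switching.

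We keep the plant and protocol of [1], with $k_1>0$ and $k_2\ge0$, and allow weighted links with bounded in-degrees. The contributions are the following.

i. All synchronizing gains are found for each fixed digraph rooted at the leader. On the graphs of [1], every $k_1>0$, $k_2\ge0$ works (Theorem 1).

ii. One explicit inequality characterizes the gains that synchronize all uniformly jointly connected undirected networks, of any size, with a given in-degree bound. The same inequality is exact for the class of fixed rooted digraphs with that bound (Theorem 2).

iii. The corresponding gain region for directed switching networks is computed. It changes form at $c_0=1$ and is empty for $c_0\ge3$ (Theorem 3).

iv. A given network admits gains yielding uniform exponential synchronization if and only if it is uniformly jointly connected (Theorem 4). Such synchronization always implies ISS (Theorem 5).

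Several tools are borrowed. Reduction of a wave equation to a neutral equation is classical [9], as is the eigenvalue-wise Nyquist test [10]. Topology-independent frequency criteria for lumped agents appear in [11] and, with switching, in [12]. Lemma 1 adapts the contraction argument of [6]. The proof of Theorem 3 uses the link between real characteristic roots and positive solutions of delay equations [13], and the sign-matching idea of robust $\ell^1$ theory [14].

Section II collects preliminaries. Section III treats synchronization and Section IV treats disturbances. Examples and conclusions are given in Sections V and VI.

## II. Mathematical Preliminaries and Notations

### A. Useful definitions and properties

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_t$ for the norm of $L^2(0,t)$, and $\|\cdot\|$ for that of $L^2(0,\infty)$. Unless stated otherwise, signals and their derivatives are extended by zero to $t<0$. A hat denotes the Laplace transform. The letter $E$ denotes both the delay $(Ez)(t)=z(t-2)$ and its symbol $e^{-2s}$. Positive constants $C,c$ may change from line to line.

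Three classical results are used.

- **Paley–Wiener** [15]. A function analytic in $\operatorname{Re}s>-\eta$, with $L^2$ norm at most $C$ on each vertical line there, is the transform of a signal $F$ with $\|e^{\eta t}F\|\le C$. Hence a bounded analytic function on that half-plane defines a causal operator bounded in this weighted norm.
- **Landau** [16, Ch. II]. If the Laplace transform of a nonnegative measure has a finite abscissa of convergence, that real point is a singularity of the transform.
- **Krein–Rutman** [17, §19]. If a compact positivity-preserving operator on $L^2$ has positive spectral radius, that radius is an eigenvalue with a nonnegative eigenfunction.

### B. Graph definitions and properties

Node $0$ is the leader and nodes $1,\dots,n$ are followers. Follower $i$ listens to node $j\ne i$ with weight $a_{ij}(t)\ge0$, and $a_{ii}=0$. Put
$$d_i=\sum_{j=0}^na_{ij},\qquad M=\operatorname{diag}(d_i)-[a_{ij}]_{i,j=1}^n .$$
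The network is *undirected* if $M(t)$ is always symmetric. We call it *balanced* if $\sum_{i=1}^na_{ij}(t)\le d_j(t)$ for all $t$ and all followers $j$. This includes undirected and weight-balanced follower graphs.

**Assumption 1.** The weights are Borel functions, and $d_i(t)\le D$ for a given $D>0$.

**Assumption 2** (uniform joint connectivity). There are $T,\varepsilon>0$ such that, for every $t\ge0$ and every nonempty set $S$ of followers,
$$\int_t^{t+T}\sum_{i\in S}\ \sum_{j\in\{0,\dots,n\}\setminus S}a_{ij}(\tau)\,d\tau\ge\varepsilon. \tag{1}$$

A network satisfying both assumptions is *admissible*. No dwell time is required. For constant weights, (1) says that each follower is reachable from the leader. The matrix
$$P=I-M/D$$
is nonnegative, with row sums $1-a_{i0}/D$.

Call a link *strong* on an interval if its weight has integral at least $\varepsilon/n^2$ there. By (1), on each interval of length $T$ some strong link enters $S$. So the strong links contain a spanning tree rooted at the leader.

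If $\varphi$ is integrable and positive a.e. on a bounded interval $J$ of length at least $T$, then
$$b(\varphi):=\inf\Big\{\frac1D\int_Ja\varphi:\ 0\le a\le D,\ \int_Ja\ge\frac{\varepsilon}{n^2}\Big\}>0, \tag{2}$$
because $\{\varphi<\delta\}$ has measure below $\varepsilon/(2Dn^2)$ for small $\delta$.

**Lemma 1.** *Let the network be admissible. Let $\mu$ be a probability measure on $[0,\infty)$ with an exponential moment, whose absolutely continuous part has density $h>0$ a.e. There are $C,\eta>0$, depending only on $\mu,n,D,T,\varepsilon$, such that each locally bounded solution of $z=\mu*(Pz)+F$ satisfies*
$$|z(t)|\le C\operatorname*{ess\,sup}_{\tau\le t}e^{-\eta(t-\tau)}|F(\tau)|\quad\text{for a.e. }t. \tag{3}$$

*Proof.* Let $\mathcal Kz=\mu*(Pz)$, let $\mathbf 1$ be the all-ones signal on $t\ge0$, and put $v^m=\mathbf 1-\mathcal K^m\mathbf 1$. Then $0=v^0\le v^1\le\dots\le\mathbf 1$. With the convention $v_0^m\equiv1$,
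$$v_i^{m+1}(t)\ge\frac1D\sum_{j=0}^n\int_0^th(t-\tau)a_{ij}(\tau)v_j^m(\tau)\,d\tau .$$
Let $b=b(h)\le1$ be given by (2) on $[0,nT]$. Fix $t\ge nT$ and put $t_m=t-(n-m)T$.

We claim that some $m$ followers satisfy $v_i^m\ge b^m$ on $[t_m,t]$. This is trivial for $m=0$. If it holds for $m<n$, one of the remaining followers listens to one of these $m$, or to the leader, through a link that is strong on $[t_m,t_{m+1}]$. For that follower the last inequality gives $v_i^{m+1}\ge b^{m+1}$ on $[t_{m+1},t]$. The first $m$ followers satisfy this bound by monotonicity, which proves the claim.

Thus $\mathcal K^n\mathbf 1\le1-b^n$ for $t\ge nT$. For $t\le nT$ we have $\mathcal K^n\mathbf 1\le\mu([0,nT])<1$. So $\mathcal K^n$ is a strict contraction on $L^\infty$, with the maximum norm on $\mathbb R^n$.

Let $\mathcal K_\eta$ be defined with $e^{\eta t}\mu$ in place of $\mu$. It tends to $\mathcal K$ in norm as $\eta\to0$, so $\mathcal K_\eta^n$ is a strict contraction for small $\eta>0$. Applying the Neumann series of $\mathcal K_\eta$ to $e^{\eta t}F$ on finite intervals gives (3). ∎

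The equation $\dot p=-Mp$ is the case $\mu=De^{-Dt}dt$, $F=e^{-Dt}p(0)$. Its solutions therefore obey
$$|p(t)|\le Ce^{-c(t-t_0)}|p(t_0)|,\qquad t\ge t_0, \tag{4}$$
with constants depending only on $n,D,T,\varepsilon$. For a constant admissible network, the eigenvalues of $M$ thus have positive real parts. By the Perron–Frobenius theorem, $P$ then has spectral radius less than one.

## III. Distributed Coordinated Tracking for Networked Wave Processes

The followers' displacements $u=(u_1,\dots,u_n)^T$ satisfy, for $0<x<1$,
$$u_{tt}=u_{xx},\qquad u_x(0,t)=c_0u_t(0,t),\qquad u_x(1,t)=q(t), \tag{5}$$
where $c_0>0$. The leader $u_0$ satisfies the scalar version of (5) with zero input. The protocol is
$$q_i(t)=-\sum_{j=0}^na_{ij}(t)\big[k_1(u_i-u_j)+k_2(u_{i,t}-u_{j,t})\big](1,t). \tag{6}$$
Throughout, Assumption 1 holds, $k_1>0$ and $k_2\ge0$. The value $k_1=0$ is excluded because it makes every constant error an equilibrium.

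### A. Problem statement

The error $\tilde u=u-\mathbf 1u_0$ satisfies (5) with
$$q=-Mz,\qquad z=k_1y+k_2\dot y,\qquad y(t)=\tilde u(1,t). \tag{7}$$
Solutions are distributional, with $(\tilde u,\tilde u_t)$ continuous in $H^1\times L^2$. The variables $R^\pm=\tilde u_t\pm\tilde u_x$ are transported along characteristics, so they have locally square integrable boundary traces. The boundary conditions are imposed for a.e. $t$.

The squared state norm is
$$V(t)=\int_0^1\big(|\tilde u_x|^2+|\tilde u_t|^2\big)dx+|y(t)|^2. \tag{8}$$
We say that the network *synchronizes* if there are $C,\alpha>0$ such that every solution starting at any $t_0\ge0$ satisfies
$$V(t)\le Ce^{-\alpha(t-t_0)}V(t_0),\qquad t\ge t_0. \tag{9}$$
The constants may depend on the network. Since $\max_x|\tilde u(x,t)|^2\le2V(t)$, (9) implies the pointwise consensus relation of [1].

### B. Reduction to the boundary

Put
$$r=\frac{1-c_0}{1+c_0}\in(-1,1).$$
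We have $R_t^\pm=\pm R_x^\pm$, $R^-(0,t)=rR^+(0,t)$ and $R^\pm(1,t)=\dot y\pm q$. Following a characteristic through one reflection gives
$$(1-rE)\dot y=(1+rE)q+g. \tag{10}$$
Here $g(t)$ equals $R^-(1-t,0)$ on $(0,1)$, equals $rR^+(t-1,0)$ on $(1,2)$, and vanishes afterwards. Thus $\|g\|^2\le2V(0)$.

**Lemma 2.** *For $p\in\{2,\infty\}$, any $y(0)$ and any $g\in L^p_{\rm loc}$, equations (7), (10) have a unique solution $y$, and*
$$\|y\|_{W^{1,p}(0,t)}\le Ce^{Ct}\big(|y(0)|+\|g\|_{L^p(0,t)}\big), \tag{11}$$
*with $C$ independent of the weights. The error PDE has a unique global solution for each initial state, and*
$$V(t)\le|y(t)|^2+\int_{t-2}^t|\dot y+q|^2d\tau+V(0)\,1_{\{t<2\}}. \tag{12}$$

*Proof.* The equations read
$$(I+k_2M)\dot y=-k_1My+rE(\dot y+q)+g.$$
The matrix $I+k_2M=(1+Dk_2)I-Dk_2P$ has an inverse of maximum norm at most one. On each interval $[2j,2j+2]$ this is a linear ODE with bounded coefficients and known forcing, which gives existence, uniqueness and (11). Transporting the initial data and the inflow $R^+(1,\cdot)=\dot y+q$ recovers $R^\pm$, hence $\tilde u$, and gives (12). ∎

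Define
$$G(s)=\frac{1+rE}{1-rE},\qquad \Delta_\lambda(s)=s(1-rE)+\lambda(k_1+k_2s)(1+rE). \tag{13}$$
Choose $\eta_0>0$ with $|r|e^{2\eta_0}<1$. On $\operatorname{Re}s\ge-\eta_0$, both $G$ and $1/G$ are bounded and have uniformly positive real parts. Also
$$\Delta_\lambda=s(1+rE)\big[1/G+\lambda(k_2+k_1/s)\big],\qquad \Delta_\lambda(0)=\lambda k_1(1+r).$$
Hence, if $\operatorname{Re}\lambda>0$, then $|\Delta_\lambda(s)|\ge c|s|$ for large $|s|$ in that half-plane. If $\lambda$ is real and positive, $\Delta_\lambda$ has no zero in $\operatorname{Re}s\ge0$. After decreasing $\eta_0$, we therefore have $|\Delta_D(s)|\ge c(1+|s|)$ on $\operatorname{Re}s\ge-\eta_0$.

The transfer function of a follower with one link of weight $D$ is
$$\Theta(s)=\frac{D(k_1+k_2s)(1+rE)}{\Delta_D(s)}=1-\frac{s(1-rE)}{\Delta_D(s)}. \tag{14}$$
Set
$$\kappa=\frac{Dk_1}{1+Dk_2},\qquad\gamma=\frac{1-Dk_2}{1+Dk_2}\in(-1,1],\qquad N=\frac{1+rE}{1-r\gamma E}=\sum_{j\ge0}N_jE^j,$$
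so that $N_0=1$ and $N_j=(1+\gamma)r^j\gamma^{j-1}$ for $j\ge1$. Let $X$ solve the delay equation $\dot X=-\kappa NX$, $X(0)=1$.

**Lemma 3.** *$\Theta$ is the transform of a real measure $\mu$ of total mass one. It consists of atoms $\mu_j$ at the points $2j$, $j\ge0$, and a density $h$, where*
$$\mu_j=\frac{1-\gamma}{2}N_j,\qquad h=\frac{(1+\gamma)\kappa}{2}\,\frac{1-r^2E^2}{(1-r\gamma E)^2}X. \tag{15}$$
*The density is Lipschitz on each $[2j,2j+2)$, and $|h(t)|\le Ce^{-\eta_0t}$.*

*Proof.* We have $\hat X=1/(s+\kappa N)=(1+Dk_2)(1-r\gamma E)/\Delta_D$. By Paley–Wiener, $e^{\eta_0t}X\in L^2$. The equation for $X$ then gives $e^{\eta_0t}X\in H^1(0,\infty)$, so $X$ and $\dot X$ are $O(e^{-\eta_0t})$. By (14),
$$1-\Theta=\frac{1+\gamma}{2}\,\frac{1-rE}{1-r\gamma E}\,(1-\kappa N\hat X).$$
Expanding gives (15), and the properties of $h$ follow. The mass is $\Theta(0)=1$. ∎

From now on $\mathcal K$ and $\mathcal K_\eta$ refer to this possibly signed measure. Substituting $q=D(Pz-z)$ in (10) and taking transforms gives
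$$z=\mathcal Kz+F,\qquad\hat F=\frac{k_1(1-rE)y(0)+(k_1+k_2s)\hat g}{\Delta_D}. \tag{16}$$
By Paley–Wiener, $\|e^{\eta_0t}F\|^2\le CV(0)$.

**Lemma 4.** *(a) The network synchronizes if*
$$\|z\|_t\le C\|z-\mathcal Kz\|_t\quad\text{for all }t>0\text{ and }z\in L^2_{\rm loc}. \tag{17}$$
*(b) Let the weights be $\Lambda$-periodic on $\mathbb R$. Suppose that a nonzero $w\in L^2_{\rm loc}(\mathbb R;\mathbb R^n)$ satisfies $w=P(\mu*w)$ and $w(t+\Lambda)=e^{\eta\Lambda}w(t)$ with $\eta>0$. Then some error solution grows exponentially.*

*Proof.* (a) For a solution of (16), $z_\eta=e^{\eta t}z$ satisfies
$$z_\eta-\mathcal Kz_\eta=e^{\eta t}F+(\mathcal K_\eta-\mathcal K)z_\eta.$$
For small $\eta\in(0,\eta_0)$ the last term is absorbed in (17), so
$$\|e^{\eta t}z\|^2\le CV(0). \tag{18}$$
The same bound follows for $q=-Mz$, then for $\dot y$ by (10), and then for $y=(z-k_2\dot y)/k_1$. Thus $e^{\eta t}y$ is bounded in $H^1(0,\infty)$, and (12) gives (9) with $\alpha=2\eta$ and $t_0=0$. Time-shifted networks satisfy (17) with the same constant, as is seen by taking signals that vanish before $t_0$.

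(b) Work on the whole line. Put $z=\mu*w$, $q=D(w-z)=-Mz$, and
$$A(t)=\int_{-\infty}^t\sum_{j\ge0}r^jq(\tau-2j)\,d\tau,\qquad\tilde u(x,t)=A(t+x-1)+rA(t-x-1).$$
All convolutions converge because $w$ decays exponentially in local $L^2$ norm as $t\to-\infty$. The function $\tilde u$ satisfies (5). The signal $k_1\tilde u(1,\cdot)+k_2\tilde u_t(1,\cdot)$ is obtained from $w$ through the transfer function $D(k_2+k_1/s)G(1-\Theta)=\Theta$. It therefore equals $z$, and (7) holds. Finally, $z\neq0$ and $\tilde u(\cdot,t+\Lambda)=e^{\eta\Lambda}\tilde u(\cdot,t)$. ∎

### C. Convergence analysis: fixed digraphs

Call an eigenvalue $\lambda$ of a constant admissible $M$ *critical* if $\operatorname{Im}\lambda>0$ and
$$2c_0k_2|\lambda|+(1+c_0^2)\frac{\operatorname{Re}\lambda}{|\lambda|}\le|1-c_0^2|. \tag{19}$$
Inequality (19) says exactly that the quadratic
$$Q_\lambda(\nu)=|\lambda|^2(\nu^2+k_2^2)+(c_0+c_0^{-1})(k_2\operatorname{Re}\lambda-\nu\operatorname{Im}\lambda)+1$$
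has nonnegative discriminant. For critical $\lambda$ its roots satisfy $0<\nu_1\le\nu_2$, and $r\ne0$. For $\nu>0$ define
$$\varphi(\nu)=\frac12\arg\frac{1+\lambda(k_2+\mathrm i\nu)}{r\,[1-\lambda(k_2+\mathrm i\nu)]}\in(0,\pi).$$
The fraction is never real, because $\operatorname{Im}[\lambda(k_2+\mathrm i\nu)]>0$. So $\varphi$ is continuous.

**Theorem 1.** *A constant admissible network synchronizes if and only if, for each critical eigenvalue and each integer $j\ge0$, the gain $k_1$ lies outside the closed interval with endpoints*
$$\nu_1\big(\varphi(\nu_1)+j\pi\big)\quad\text{and}\quad\nu_2\big(\varphi(\nu_2)+j\pi\big). \tag{20}$$
*In particular, if $M$ has real spectrum, as it does for undirected networks, all gains $k_1>0$, $k_2\ge0$ synchronize.*

*Proof.* We first show that synchronization holds if and only if, for every eigenvalue $\lambda$, $\Delta_\lambda$ has no zero in $\operatorname{Re}s\ge0$. Given such a zero $s$ and an eigenvector $v$,
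$$e^{st}\big(e^{s(x-1)}+re^{-s(x+1)}\big)v$$
is a complex solution whose real and imaginary parts do not both decay. Conversely, suppose there are no such zeros. By (14),
$$1-(1-\lambda/D)\Theta=\Delta_\lambda/\Delta_D. \tag{21}$$
So $\det(I-\Theta P)=\prod_\lambda(\Delta_\lambda/\Delta_D)$ is bounded away from zero on $\operatorname{Re}s\ge0$. Then $(I-\Theta P)^{-1}$ is bounded and analytic there, which gives (17).

It remains to locate the zeros. Real eigenvalues were treated after (13), and by conjugation we may assume $\operatorname{Im}\lambda>0$. With $\zeta=\lambda(k_2+k_1/s)$,
$$\Delta_\lambda=\big[(1+\lambda k_2)s+\lambda k_1\big](1-L),\qquad L(s)=re^{-2s}\frac{1-\zeta}{1+\zeta}.$$
The first factor vanishes only at $-k_1/(k_2+1/\lambda)$, in the open left half-plane. Thus $L$ is analytic on $\operatorname{Re}s\ge0$. There, $L(0)=-r$ and $|L|<1$ for large $|s|$. At $s=-\mathrm ik_1/\nu$, with $\nu\ne0$ real,
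$$|1+\zeta|^2-r^2|1-\zeta|^2=(1-r^2)Q_\lambda(\nu).$$
If $\lambda$ is not critical, then $|L|<1$ on the imaginary axis. By the maximum principle there are no zeros.

If $\lambda$ is critical, then on the boundary of a large right half-disc $|L|\ge1$ exactly for $\nu\in[\nu_1,\nu_2]$, with equality only at the endpoints. A continuous argument of $L$ on this segment is $2\omega(\nu)$, where
$$\omega(\nu)=k_1/\nu-\varphi(\nu)>-\pi.$$
An imaginary zero occurs exactly when $\omega(\nu_1)$ or $\omega(\nu_2)$ lies in $\pi\mathbb Z$. Otherwise, by the argument principle, the number of zeros in the half-disc is the signed number of crossings of the ray $(1,\infty)$ by $L$. Its absolute value is the number of multiples of $\pi$ between $\omega(\nu_1)$ and $\omega(\nu_2)$.

Hence there are no zeros exactly when $(\omega(\nu_1)-j\pi)(\omega(\nu_2)-j\pi)>0$ for all $j\ge0$. This is the stated condition. ∎

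### D. Convergence analysis: undirected and balanced switching networks

Consider the tuning inequality
$$2D\Big[c_0k_2+(c_0^2-1)k_1\frac{\sin2\omega}{2\omega}\Big]+c_0^2\cos^2\omega+\sin^2\omega\ge0\quad\text{for all }\omega>0. \tag{22}$$
For $c_0\le1$ the infimum is approached as $\omega\to0$, so (22) reduces to
$$2D(1-c_0^2)k_1\le c_0^2+2Dc_0k_2.$$

**Theorem 2.** *Fix $c_0,D,k_1,k_2$. If (22) holds, every admissible network that is constant or balanced synchronizes, whatever $n$ is. If (22) fails, exponentially growing errors occur, for suitable $n$, on each of the following:*

- *an admissible constant directed network;*
- *an admissible undirected network with continuous periodic weights, in which all links are present at all times.*

*Proof.* We have $\Theta=DH/(1+DH)$ with $H=(k_2+k_1/s)G$. On the imaginary axis,
$$1-|\Theta|^2=\frac{1+2D\operatorname{Re}H}{|1+DH|^2},\qquad G(\mathrm i\omega)=\frac{c_0+\mathrm i(c_0^2-1)\sin\omega\cos\omega}{c_0^2\cos^2\omega+\sin^2\omega}.$$
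Thus (22) is equivalent to $|\Theta|\le1$ on the axis, and hence on $\operatorname{Re}s\ge0$. Moreover, $1-|\Theta(\mathrm i\omega)|^2$ is real analytic and uniformly positive for large $|\omega|$. So its real zero set $\Omega$ is finite.

*Sufficiency.* For constant networks $|1-\lambda/D|<1$, so (21) and the proof of Theorem 1 apply.

Let the network be balanced. Given $z$, put $w=Pz$, $z_0=0$ and $P_{i0}=a_{i0}/D$. The extended rows of $P$ sum to one, and its follower columns sum to at most one. Therefore
$$\frac1D\sum_{i\ge1,\,j\ge0}a_{ij}(w_i-z_j)^2\le\sum_{i\ge1,\,j\ge0}P_{ij}(w_i-z_j)^2\le|z|^2-|w|^2. \tag{23}$$
In particular $\|\mathcal Kz\|\le\|w\|\le\|z\|$. We claim that $\langle z,\mathcal Kz\rangle\le(1-c)\|z\|^2$ on $L^2(0,\infty)$. Applied to truncations of $z$, this gives (17).

Otherwise there is a sequence, whose index we suppress, with $\|z\|=1$ and $\langle z,\mathcal Kz\rangle\to1$. Then $\|w\|\to1$, $\|\mu*w\|\to1$ and $\|z-\mu*w\|\to0$. The time integral of the left side of (23) tends to zero. By Plancherel's theorem,
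$$\int_{\mathbb R}\big(1-|\Theta(\mathrm i\omega)|^2\big)|\hat w(\mathrm i\omega)|^2d\omega\to0.$$

Fix a small $\delta>0$. For $\omega\in\Omega$, let $e^{\mathrm i\omega t}\phi_\omega(t)$ be the part of $w$ with Fourier spectrum in $[\omega-\delta,\omega+\delta]$. The $L^2(\mathbb R)$ norms of $\phi_\omega$ and $\dot\phi_\omega$ are at most $1$ and $\delta$. In $L^2$,
$$w=\sum_{\omega\in\Omega}e^{\mathrm i\omega t}\phi_\omega+o(1),\qquad z=\sum_{\omega\in\Omega}\Theta(\mathrm i\omega)e^{\mathrm i\omega t}\phi_\omega+O(\delta)+o(1).$$

Let $\mathcal E$ be the span of the functions $e^{\mathrm i\omega t}$, $\omega\in\Omega$, with the Euclidean norm $|\cdot|_{\mathcal E}$ of the coefficients. Multiplying the coefficients by $\Theta(\mathrm i\omega)$ defines an isometry $U$ of $\mathcal E$. On $J_l=[lT,(l+1)T]$, replace each $\phi_\omega$ by its mean. By Poincaré's inequality this produces $p^l\in\mathcal E^n$ with
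$$\sum_{l\ge0}\int_{J_l}\big(|w-p^l|^2+|z-Up^l|^2\big)=O(\delta^2)+o(1). \tag{24}$$

A nonzero element of $\mathcal E$ has isolated zeros, and the infimum in (2) is continuous in $\varphi\in L^1$. By compactness of the unit sphere, each strong link on $J_l$ therefore satisfies $\int_{J_l}a_{ij}|p|^2\ge c|p|_{\mathcal E}^2$ for all $p\in\mathcal E$. Time shifts are isometries of $\mathcal E$, so $c$ does not depend on $l$.

Put $p_0^l=0$ and apply $|p_i^l|_{\mathcal E}\le|p_j^l|_{\mathcal E}+|p_i^l-Up_j^l|_{\mathcal E}$ along a spanning tree of strong links. This gives
$$\int_{J_l}|p^l|^2\le C\sum_{i,j}\int_{J_l}a_{ij}|p_i^l-Up_j^l|^2.$$
By (23) and (24), the right side sums over $l$ to $O(\delta^2)+o(1)$. Then (24) gives $\|w\|^2=O(\delta^2)+o(1)$. For small $\delta$ this contradicts $\|w\|\to1$.

*Necessity.* If (22) fails, then $|\Theta(s)|>1$ on an open set of points $s=\eta+\mathrm i\omega$ with $\eta,\omega>0$. By the open mapping theorem we can choose $s$ there so that $1/\Theta(s)$ is an $n$th root of unity, $n\ge2$, times some $\varrho\in(0,1)$.

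Take the directed ring in which each follower listens to the next with weight $\varrho D$ and to the leader with weight $(1-\varrho)D$. Then $1/\Theta(s)$ is an eigenvalue of $P$. By (21) and the proof of Theorem 1, there is a growing solution.

For the undirected example, choose $n\ge3$ with $|\Theta(s)|\cos(\pi/n)>1$. Put $\xi=e^{2\pi\mathrm i/n}$ and index the followers modulo $n$. There are continuous, positive, $2\pi/\omega$-periodic functions $\theta_l$ with
$$\sum_l\theta_l(t)<1,\qquad\sum_l\theta_l(t)\xi^l=\frac{e^{-2\mathrm i\omega t}}{\Theta(s)}.$$
To obtain them, write the right side as a nonnegative combination of the two adjacent roots of unity. The coefficients sum to at most $1/(|\Theta(s)|\cos(\pi/n))<1$. Then add the same small constant to all $n$ coefficients.

Let distinct followers $j,l$ listen to each other with weight $D\theta_{j+l}$. Let each follower listen to the leader with weight $D(1-\sum_l\theta_l)$. This network is admissible and undirected, and $P_{jl}=\theta_{j+l}$ for all $j,l$. For $w_j=\operatorname{Re}(e^{st}\xi^j)$,
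$$\big(P(\mu*w)\big)_j=\operatorname{Re}\Big(\Theta(s)e^{st}\xi^{-j}\sum_l\theta_l\xi^l\Big)=\operatorname{Re}\big(e^{\bar st}\xi^{-j}\big)=w_j.$$
Lemma 4(b) completes the proof. ∎

### E. Convergence analysis: directed switching networks

For $c_0<1$ let $\sigma_0=\operatorname{artanh}c_0$. Consider three mutually exclusive tuning rules.

- **(R1)** $c_0<1$, $\ Dk_2\le1$, and $\displaystyle Dk_1\le\max_{0\le\sigma\le\sigma_0}\sigma\big[Dk_2+\tanh(\sigma_0-\sigma)\big]$.
- **(R2)** $c_0=1$.
- **(R3)** $1<c_0<3$, $\ k_2=0$, and $\displaystyle Dk_1\le\frac12\ln\frac{c_0+1}{2(c_0-1)}$.

**Theorem 3.** *Fix $c_0,D,k_1,k_2$. All admissible networks, of all sizes, synchronize if and only if one of (R1)–(R3) holds. Otherwise an error grows exponentially on some admissible network that switches periodically among finitely many weighted spanning trees rooted at the leader.*

*Proof.* **Step 1: $\mu\ge0$ if and only if one of the rules holds, and then $h>0$ a.e.**

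*Case $c_0=1$.* Here $r=0$. By (15), the only possible atom is $\mu_0\ge0$, and $h=\frac12(1+\gamma)\kappa e^{-\kappa t}$.

*Case $c_0<1$.* Here $r=e^{-2\sigma_0}$, and
$$\Delta_D(-\sigma)=(1+re^{2\sigma})\Big(Dk_1-\sigma\big[Dk_2+\tanh(\sigma_0-\sigma)\big]\Big).$$
So (R1) says that $\gamma\ge0$ and that $\Delta_D(-\sigma)=0$ for some $\sigma\in(0,\sigma_0]$.

Suppose $\mu\ge0$. Since $\mu_2=\frac12(1-\gamma^2)r^2\gamma$, we get $\gamma\ge0$. If $\Delta_D$ had no zero in $[-\sigma_0,0]$, Landau's theorem and (14) would give
$$\int e^{\sigma_0t}d\mu=\Theta(-\sigma_0)=1.$$
This is impossible for a probability measure that is not concentrated at $0$. Hence (R1) holds.

Conversely, assume (R1) and take such a root $\sigma$. It satisfies
$$\sigma(1-r\gamma e^{2\sigma})=\kappa(1+re^{2\sigma}).$$
Thus $r\gamma e^{2\sigma}<1$, and the nonnegative numbers $\beta_j=\kappa N_je^{2j\sigma}$, $j\ge0$, sum to $\sigma$. The function $Y=e^{\sigma t}X$ therefore satisfies
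$$\dot Y(t)=\sum_{j\ge1}\beta_j\big(Y(t)-Y(t-2j)\big)=\phi(t)+(\phi*\dot Y)(t),\qquad\phi(t)=\sum_{2j>t}\beta_j.$$
The kernel $\phi$ is bounded, nonnegative, and positive on $(0,2)$. Hence $\dot Y=\phi+\phi*\phi+\cdots>0$ for $t>0$. Consequently
$$X(t)-r^2X(t-4)=e^{-\sigma t}\big[Y(t)-e^{-4(\sigma_0-\sigma)}Y(t-4)\big]>0.$$
The series $(1-r\gamma E)^{-2}$ has nonnegative coefficients, so (15) gives $h>0$ and $\mu_j\ge0$.

*Case $c_0>1$.* Here $r<0$, so $\mu_1=\frac12(1-\gamma^2)r$ is negative unless $k_2=0$. Let $k_2=0$. Then there are no atoms and $\kappa=Dk_1$. Put $\beta=|r|e^{2\kappa}$ and $Y=e^{\kappa t}h$. From (14),
$$\hat Y=\frac{\kappa(1-\beta E)}{s(1+\beta E)-2\kappa\beta E},\qquad\text{that is,}\qquad Y=\kappa(1-2B)+2\kappa B*Y,$$
where $\hat B=\beta E/[s(1+\beta E)]$. The function $B$ vanishes on $[0,2)$ and equals $\beta-\beta^2+\dots+(-1)^{j-1}\beta^j$ on $[2j,2j+2)$.

If $\beta>1/2$, then $Y(2+)=\kappa(1-2\beta)<0$. If $\beta\le1/2$, then $0<B\le1/2$ for $t\ge2$, and iteration gives $Y\ge0$. Since $Y=\kappa$ on $[0,2)$, the convolution term is then positive for $t>2$. Finally, $\beta\le1/2$ is equivalent to the gain inequality in (R3), which forces $c_0<3$.

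**Step 2: sufficiency.** Assume one of the rules, and let $\mathcal K^{\rm a}z=\sum_j\mu_jE^j(Pz)$. With the maximum norm on $\mathbb R^n$, this operator has norm at most $\sum_j\mu_j<1$ on $L^2(0,t)$ and on $L^\infty(0,t)$.

Given $z\in L^2_{\rm loc}$, put $F=z-\mathcal Kz$ and $z^1=(I-\mathcal K^{\rm a})^{-1}F$. Then $\|z^1\|_t\le C\|F\|_t$. The remainder
$$z^2=z-z^1=(I-\mathcal K^{\rm a})^{-1}\big(h*(Pz)\big)$$
is locally bounded and satisfies $z^2=\mathcal Kz^2+h*(Pz^1)$. Lemma 1, with $\eta<\eta_0$, and the Cauchy–Schwarz inequality give
$$|z^2(t)|^2\le C\int_0^te^{-2\eta(t-\tau)}|z^1(\tau)|^2d\tau.$$
Integration yields (17).

**Step 3: necessity.** Suppose $\mu$ is not nonnegative. We build a network in which followers take turns to broadcast, each having previously received signs that match those of $\mu$.

Since $\mu$ has mass one, $\mathcal I(\eta)=\int e^{-\eta t}d|\mu|$ satisfies $\mathcal I(0)>1$. Also $\mathcal I(\eta)\to\mu_0<1$ as $\eta\to\infty$. Fix $\bar\eta$ with $\mathcal I(\bar\eta)<1$.

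For an integer $m\ge2$ put $\delta=2/m$. Define an $m^2$-periodic sequence by $\chi_0=1-1/m$ and, for $0<l<m^2$,
$$\chi_l=\begin{cases}\operatorname{sgn}\mu_{l/m}&\text{if }m\text{ divides }l,\\ \operatorname{sgn}h(l\delta)&\text{otherwise,}\end{cases}$$
with $\operatorname{sgn}0=1$. Write $h_\eta=e^{-\eta t}h$, and for $\tau,\tau'\in[0,\delta)$ set
$$A_\eta=\sum_{j\ge0}\chi_{jm}\mu_je^{-2j\eta},\qquad K_\eta(\tau,\tau')=\sum_{l\ge0}\chi_l\,h_\eta(l\delta+\tau-\tau').$$
As $m\to\infty$, uniformly in $\eta\in[0,\bar\eta]$ and in $\tau,\tau'$,
$$A_\eta\to\sum_j|\mu_j|e^{-2j\eta},\qquad\delta K_\eta(\tau,\tau')\to\int_0^\infty|h_\eta|\,dt>0.$$
Indeed, the tails are uniformly small by exponential decay. On a bounded range of $l\delta$, the indices divisible by $m$ contribute $O(\delta)$ to $\delta K_\eta$. Every other term of $K_\eta$ in that range is $|h_\eta(l\delta)|+O(\delta)$ by Lemma 3, which leaves a Riemann sum.

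For large $m$, $K_\eta$ is thus a bounded, uniformly positive kernel. The spectral radius $\varrho_\eta$ of its integral operator on $L^2(0,\delta)$ lies between $\delta\inf K_\eta$ and $\delta\sup K_\eta$. It is continuous in $\eta$, because it is monotone in the kernel and $K_{\eta'}/K_\eta\to1$ uniformly as $\eta'\to\eta$.

Since $A_\eta+\varrho_\eta$ is uniformly close to $\mathcal I(\eta)$, it equals one for some $\eta\in(0,\bar\eta)$. By Krein–Rutman there is a real $\phi\ne0$ with
$$A_\eta\phi(\tau)+\int_0^\delta K_\eta(\tau,\tau')\phi(\tau')\,d\tau'=\phi(\tau). \tag{25}$$

Take $2m^2$ followers, labelled $(i,\pm1)$ with $i$ modulo $m^2$. On $[p\delta,(p+1)\delta)$, $p\in\mathbb Z$, use these links:

- the two followers $(p,\pm1)$ listen only to the leader, with weight $D/m$;
- every other follower $(i,\pm1)$ listens only to $(p,\pm\chi_{i-p})$, with weight $D$.

Each graph is a spanning tree rooted at the leader. The network is admissible and has period $2m$. On the same interval define
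$$w_{(i,\pm1)}(t)=\pm\chi_{i-p}\,e^{\eta t}\phi(t-p\delta),$$
and let $z=\mu*w$. Splitting the convolution into intervals of length $\delta$ and using (25) gives
$$z_{(p,\pm1)}(t)=\pm e^{\eta t}\phi(t-p\delta),\qquad p\delta\le t<(p+1)\delta.$$
The row of $P$ for $(p,\pm1)$ multiplies that follower's own signal by $\chi_0$. The row for any other $(i,\pm1)$ selects $z_{(p,\pm\chi_{i-p})}$. Hence $Pz=w$, and Lemma 4(b) applies. ∎

**Remark 1.** Unequal weights are not needed for instability. In Step 3, take instead $\chi_0=1$ and $\chi_1=0$. Let $(p,\pm1)$ listen to nobody, and let $(p+1,\pm1)$ listen to the leader with weight $D$. The limits and the identity $Pz=w$ are unchanged. This network is admissible and all its weights lie in $\{0,D\}$, although its individual graphs are no longer rooted at the leader.

### F. Network-dependent tuning

The counterexamples above depend on the gains and may have many followers. When the network is given first, there is no restriction on $c_0$.

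**Theorem 4.** *Let $c_0>0$ and let Assumption 1 hold. The network synchronizes for some gains if and only if Assumption 2 holds. In that case there is $k^*>0$, depending only on $c_0,n,D,T,\varepsilon$, such that all $k_1>0$, $k_2\ge0$ with $k_1+k_2\le k^*$ synchronize it.*

*Proof.* *Sufficiency.* Let $k_1+k_2\le\min(1,c_0)$. In this part $C$ and $c$ do not depend on the gains.

Put $g_1=(1-rE)^{-1}g$, so that $\dot y=Gq+g_1$. Since $G(0)=1/c_0$, the function $\hat\Gamma=(G-1/c_0)/s$ is bounded and analytic on $\operatorname{Re}s\ge-\eta_1$, for some $\eta_1>0$ depending only on $c_0$. Set $p=y-\Gamma*q$, $v=z-k_1p$ and $\vartheta=k_1/c_0\le1$. Then $p(0)=y(0)$ and
$$\dot p=-\vartheta Mp-c_0^{-1}Mv+g_1,\qquad v=k_1\Gamma*q+k_2Gq+k_2g_1.$$

In the time variable $\vartheta t$, the weights satisfy (1) with $T$ and $\varepsilon/2$, because $\vartheta\lfloor1/\vartheta\rfloor\ge1/2$. By (4), the transition matrix of $-\vartheta M$ is bounded by $Ce^{-ck_1(t-\tau)}$.

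Take $\eta=\min(ck_1/2,\eta_1)$ and write $[z]$ for the $L^2(0,t)$ norm of $e^{\eta\tau}z(\tau)$. Young's convolution inequality gives
$$k_1[p]\le C\big([v]+\sqrt{V(0)}\big),\qquad[v]\le C(k_1+k_2)[z]+C\sqrt{V(0)}.$$
Since $z=k_1p+v$, estimate (18) follows when $k_1+k_2$ is small. As in Lemma 4(a), it gives (9). All bounds are uniform in the initial time.

*Necessity.* Assume (9), and choose $T$ with $nCe^{-\alpha T}\le1/4$. Start at any $t_0$ from $\tilde u=\mathbf 1$, $\tilde u_t=0$. Then $g=0$ and $|y(t_0+T)|\le1/2$. By (11), $z$ is bounded on $[t_0,t_0+T]$, uniformly in $t_0$.

For a nonempty follower set $S$, put $\psi_i=\sum_{j\notin S}a_{ij}(z_j-z_i)$, $i\in S$, where the sum includes $j=0$ and $z_0=0$. The vector $(y_i-1)_{i\in S}$ has zero initial value. It solves (7), (10) for the links internal to $S$, with $(1+rE)\psi$ in place of $g$. By (11),
$$\frac14\le\sum_{i\in S}|y_i(t_0+T)-1|^2\le C\int_{t_0}^{t_0+T}|\psi|^2\le C\int_{t_0}^{t_0+T}\sum_{i\in S}\sum_{j\notin S}a_{ij}.$$
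This is (1). ∎

## IV. Disturbance Propagation ISS Analysis

Keep the leader and the protocol (6), and replace the followers' dynamics by
$$u_{tt}=u_{xx}+f,\qquad u_x(0,t)=c_0u_t(0,t)+\psi_0(t),\qquad u_x(1,t)=q(t)+\psi_1(t). \tag{26}$$
The disturbances are measurable, and we assume only that
$$W(t)=|\psi_0(t)|^2+|\psi_1(t)|^2+\int_0^1|f(x,t)|^2dx$$
is locally integrable.

**Theorem 5.** *Let Assumption 1 hold, and suppose that the unperturbed network satisfies (9). Then the perturbed error system has a unique global solution for each initial state, and*
$$V(t)\le Ce^{-\alpha t}V(0)+C\int_0^te^{-\alpha(t-\tau)/2}W(\tau)\,d\tau. \tag{27}$$
*In particular,*
$$\max_x|\tilde u(x,t)|^2\le Ce^{-\alpha t}V(0)+C\operatorname*{ess\,sup}_{\tau\le t}W(\tau).$$

*Proof.* Now $R_t^\pm=\pm R_x^\pm+f$, with
$$R^-(0,t)=rR^+(0,t)-\frac{2\psi_0(t)}{1+c_0},\qquad R^\pm(1,t)=\dot y\pm(q+\psi_1).$$
Equation (10) remains valid after adding to $g(t)$ the term
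$$\psi_1(t)+r\psi_1(t-2)-\frac{2\psi_0(t-1)}{1+c_0}+\int_0^1\big[f(1-\tau,t-\tau)+rf(\tau,t-1-\tau)\big]d\tau.$$
By Cauchy–Schwarz and Fubini, its squared $L^2(0,t)$ norm is at most $C\int_0^tW$. Lemma 2 and integration along characteristics give existence and uniqueness. They also show that a solution with zero state at time $j$ satisfies $V(t)\le C\int_j^tW$ on $[j,j+1]$, with $C$ independent of $j$.

Split the disturbances into their restrictions to the intervals $[j,j+1)$. After time $j+1$, the response to the $j$th piece obeys (9). Since $\sqrt V$ is a norm, superposition gives
$$\sqrt{V(t)}\le Ce^{-\alpha t/2}\sqrt{V(0)}+C\sum_{0\le j\le t}e^{-\alpha(t-j)/2}\Big(\int_j^{\min(j+1,t)}W\Big)^{1/2}.$$
Squaring and applying Cauchy–Schwarz to the sum yields (27). ∎

**Remark 2.** Every sufficient condition in Theorems 1–4 thus also gives ISS. On the graphs of [1], ISS holds for all $k_1>0$, $k_2\ge0$, without the $C^2$ regularity of the boundary disturbances assumed there.

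## V. Numerical Examples

The following values are evaluations of the tuning rules.

The example in [1] has $c_0=2.5$, maximal in-degree $D=2$ and $\lambda_m\approx0.198$. The conditions of [1] require approximately $k_1>6.3$ for synchronization, and $k_1>13.9$, $k_2>2.5$ for ISS. By Theorems 1 and 5, none of these lower bounds is needed.

The gains used there are $k_1=30$ and $k_2=10$. At $\omega=3\pi/4$ the left side of (22) is about $-30.1$. These gains therefore destabilize some time-varying undirected network with the same in-degree bound, although each of its frozen graphs synchronizes.

Since $\sin x/x>-0.218$, raising $k_2$ to $14$ makes (22) hold for every $D$. To cover all admissible directed networks with $D=2$, rule (R3) requires $k_2=0$ and $k_1\le\frac14\ln\frac76\approx0.0385$.

For $c_0=1/2$, $D=1$ and $k_2=1$, the exact ranges are as follows.

| Admissible networks, of all sizes | Gains $k_1>0$ that synchronize all of them |
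|---|---|
| Fixed undirected | all |
| Fixed directed | $k_1\le5/6$ |
| Time-varying undirected or balanced | $k_1\le5/6$ |
| Time-varying directed | $k_1\le\frac12\ln3\approx0.549$ |

## VI. Conclusion

The sufficient conditions of [1] have been replaced by exact ones, and the leader-following question raised there for directed and switching topologies has been answered for the same protocol. Under switching, the gain regions are exact for classes of networks with a fixed in-degree bound and arbitrary size. We have not computed the best decay rates, nor the exact switching regions for a prescribed number of followers. These problems, and the tracking of a non-autonomous leader, remain for further study.

## References

[1] L. Aguilar, Y. Orlov, and A. Pisano, "Leader-follower synchronization and ISS analysis for a network of boundary-controlled wave PDEs," arXiv:2005.11658, 2020.

[2] Y. Chen, Z. Zuo, and Y. Wang, "Bipartite consensus for a network of wave equations with time-varying disturbances," *Syst. Control Lett.*, vol. 136, 104604, 2020.

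[3] Y. Chen, Z. Zuo, and Y. Wang, "Bipartite consensus for a network of wave PDEs over a signed directed graph," *Automatica*, vol. 129, 2021.

[4] "Leader-follower synchronization controller design for a network of boundary-controlled wave PDEs with structured time-varying perturbations and general disturbances," as cited in [5].

[5] Y. Bi, J. Zheng, G. Zhu, and J. Zhang, "Robust synchronization for multi-agent systems governed by PDEs with observable and unobservable disturbances," arXiv:2605.19992, 2026.

[6] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

[7] G. Shi and K. H. Johansson, "Robust consensus for continuous-time multiagent dynamics," *SIAM J. Control Optim.*, vol. 51, 2013.

[8] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

[9] K. L. Cooke and D. W. Krumme, "Differential-difference equations and nonlinear initial-boundary value problems for linear hyperbolic partial differential equations," *J. Math. Anal. Appl.*, vol. 24, 1968.

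[10] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[11] U. Münz, A. Papachristodoulou, and F. Allgöwer, "Delay robustness in consensus problems," *Automatica*, vol. 46, 2010.

[12] A. V. Proskurnikov, "Consensus in switching networks with sectorial nonlinear couplings: Absolute stability approach," *Automatica*, vol. 49, 2013.

[13] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations*, Oxford University Press, 1991.

[14] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Syst. Control Lett.*, vol. 11, 1988.

[15] R. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*, Springer, 1995.

[16] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.

[17] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.
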